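# Lattice-Based Grade Calculi: A Polynomial Version of Baker's Finite Basis Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Symbolic grades can be compared by rewriting them with algebraic laws, or by reasoning about their possible values. We prove that the two methods have the same cost, up to a polynomial, for every fixed finite algebra of finite signature that generates a congruence-distributive variety. This covers every finite lattice with finitely many additional operations. For any finite basis of identities, rewriting is polynomially equivalent to Frege proofs about values, and Birkhoff's equational calculus is polynomially equivalent to Extended Frege proofs. The result on rewriting does not extend to Willard's generalization of Baker's theorem: a four-element algebra gives an exponential separation.

## 1. INTRODUCTION

An expert who supplies symbolic grades instead of numbers leaves the reasoning system with a new task. The grades of the conclusions are compound expressions, and they must be compared. [Chatalic & Froidevaux 1992] meet this need by building the laws of distributive lattices into their logic. They contrast their approach with multivalued frameworks, where grades are values in some algebra, such as a bilattice. This raises a general question: how much is lost by reasoning with the laws of an algebra of grades rather than with its values?

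As regards completeness, nothing is lost. By [Baker 1977], finitely many laws suffice for any finite algebra of finite signature whose variety is congruence-distributive. Efficiency is another matter. An argument about values can distinguish cases, use negation and count. A term usually cannot even express that a variable has a given value, and in a nondistributive lattice the usual way of splitting into cases is unsound.

We show that, under exactly Baker's hypotheses, the loss is only polynomial. Every Frege proof about values can be turned into a rewriting sequence of polynomial size, and conversely. Birkhoff's calculus corresponds in the same way to Extended Frege. The polynomials depend on the algebra. It follows that proving a superpolynomial lower bound on rewriting for one nontrivial finite lattice is the same problem as proving one for any other, and as proving one for Frege systems.

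Two ideas underlie the proof. First, the elements of each subdirectly irreducible algebra can be coded by *bits* that range over a two-element lattice inside it. Second, a *guard* term makes reasoning about these bits sound in the smaller subdirectly irreducible algebras as well. These algebras can then be treated one at a time.

Section 2 defines the proof systems and states the main theorems. Section 3 treats distributive grades, and section 4 the general case. Section 5 shows that congruence distributivity cannot be dropped. Earlier work is discussed in section 6.

## 2. THE LANGUAGE

### 2.1 ALGEBRAS OF GRADES

Let $A$ be a finite algebra with finitely many operations, and let $V$ be the variety it generates. Except in section 5, we assume that $V$ is **congruence-distributive**, that is, its members have distributive congruence lattices. This holds whenever $A$ has lattice operations, distributive or not. We use two theorems of [Jónsson 1967].

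- There are terms $d_0,\dots,d_\mu$ such that $V$ satisfies $d_0(x,y,z)\approx x$, $d_\mu(x,y,z)\approx z$ and $d_i(x,y,x)\approx x$. It also satisfies $d_i(x,x,z)\approx d_{i+1}(x,x,z)$ for even $i$, and $d_i(x,z,z)\approx d_{i+1}(x,z,z)$ for odd $i$.
- If a subvariety is generated by finitely many finite algebras, each of its subdirectly irreducible members is a quotient of a subalgebra of one of them.

List the subdirectly irreducible members of $V$, up to isomorphism, as $S_1,\dots,S_\nu$ in order of nondecreasing size. Let $V_k$ be the variety generated by $S_1,\dots,S_k$. Thus $V_0$ is trivial and $V_\nu=V$. The choice of order gives:

**(S1)** Every member of $V_k$ is a subdirect product of copies of $S_1,\dots,S_k$.

**(S2)** Every proper subalgebra of $S_k$ belongs to $V_{k-1}$.

A **problem** $\Pi$ has the form $H\Rightarrow s\approx t$, where $H$ is a finite set of equations. It is valid if it holds in $V$ as a quasi-identity.

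**Example:** Let $A$ be the two-element lattice, and let $H$ contain $\alpha\wedge\beta\approx\alpha$ for each comparison $\alpha\preccurlyeq\beta$ given by an expert. The valid problems with these hypotheses are the equalities in the lattice of grades of Chatalic and Froidevaux. Taking for $A$ the pentagon or the diamond gives nondistributive grades.

### 2.2 SYMBOLIC PROOFS

Fix a finite basis $E$ for the identities of $A$. Terms are written as trees, and size is the number of symbols. An object is *fixed* if it does not depend on the problem or on its proof. A proof is *short* if it is computable in polynomial time from the given data.

**DEFINITIONS:**

- A **chain** is a sequence of terms. Two consecutive terms, read in either order, form a **link**.
- A **rewriting** for $\Pi$ is a chain from $s$ to $t$ in which each step replaces one subterm. The step uses, in either direction, a substitution instance of an identity of $E$, or an equation of $H$ without substitution.
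- For $H=\emptyset$, a **Birkhoff proof** is a list of identities obtained from $E$ by reflexivity, symmetry, transitivity, congruence and substitution. Lines may be reused.
- A family of chains is **flat over a variety $W$** if each link is of one of two kinds. Either the whole link is a substitution instance of one of finitely many fixed identities of $W$. Or it is an **$H$-link** $(C(a,\bar w),C(b,\bar w))$, where $a\approx b$ is in $H$, the terms $\bar w$ are arbitrary, and $C$ is one of finitely many fixed terms.

Flatness is preserved by concatenation, by substitution for variables not occurring in $H$, and by applying a fixed term $C(\cdot,\bar w)$ to every member of a chain. A flat chain over $V$ gives a short rewriting, because each fixed identity has a fixed rewriting.

Mal'cev's description of generated congruences, applied to a free algebra, gives the following fact.

**(M)** If a quasi-identity holds in $W$, the two sides of its conclusion are joined by a chain whose links are identities of $W$ or pairs $(C(a,\bar z),C(b,\bar z))$, with $a\approx b$ a premise.

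### 2.3 PROOFS ABOUT VALUES

Fix a Frege system, that is, a finite, sound and implicationally complete Hilbert calculus for classical logic, with connectives $\neg,\wedge,\vee,0,1$. Extended Frege also allows abbreviations. It is polynomially equivalent to Frege with the substitution rule [Cook & Reckhow 1979], [Krajíček & Pudlák 1989].

Let $S$ be a finite algebra. For each subterm $u$ of $\Pi$ and each $a\in S$, take an atom $\langle u,a\rangle$, meaning that $u$ has value $a$. Let $\mathrm{Def}$ be the conjunction of the clauses saying that each subterm has exactly one value and that the operation tables are respected. Put
$$\|\Pi\|_S=\Big(\mathrm{Def}\wedge\bigwedge_{u\approx v\in H}\mathrm{Eq}(u,v)\Big)\to \mathrm{Eq}(s,t),$$
where $\mathrm{Eq}(u,v)=\bigwedge_a(\langle u,a\rangle\leftrightarrow\langle v,a\rangle)$. Then $\|\Pi\|=\bigwedge_k\|\Pi\|_{S_k}$ is a tautology exactly when $\Pi$ is valid.

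**THEOREM 1:** *Let $A$ be a finite algebra of finite signature generating a congruence-distributive variety $V$, and let $E$ be a finite basis of $V$. Rewritings for $\Pi$ and Frege proofs of $\|\Pi\|$ can be translated into each other in time polynomial in the sizes of $\Pi$ and of the given proof. Frege proofs can even be translated into flat chains over $V$.*

**THEOREM 2:** *Under the same assumptions, Birkhoff proofs of $s\approx t$ and Extended Frege proofs of $\|s\approx t\|$ can be translated into each other in polynomial time.*

### 2.4 FROM SYMBOLS TO VALUES

One direction of each theorem follows from a balancing argument in the manner of [Spira 1971] and [Reckhow 1976].

**LEMMA 1:** *Fix a finite algebra $S$. For the subterms $u$ of given terms of total size $n$, one can compute in polynomial time formulas $\mathrm{val}(u,a)$ of depth $O(\log n)$ in the atoms for the variables. Assuming that each variable has exactly one value, there are short Frege proofs that these formulas satisfy $\mathrm{Def}$.*

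PROOF: The *heavy path* of $u$ descends repeatedly to the first argument of largest size, and ends at a leaf $\ell$. For $v$ on this path, we define a table $F_{u,v}$ of $|S|^2$ formulas. It describes the value of $u$ as a function of the value at $v$. We put $\mathrm{val}(u)=F_{u,\ell}(\mathrm{val}(\ell))$.

Let $F_{u,u}$ be the identity. If the weight $\omega=|u|-|v|$ is positive, take the last $z$ on the path with $|u|-|z|\le\omega/2$, and let $z'$ be its successor. Put
$$F_{u,v}=F_{u,z}\circ G_z\circ F_{z',v},$$
where $G_z$ is the operation at $z$, with its other arguments evaluated by $\mathrm{val}$. The product $\omega|u|$ is at least halved in every recursive call, so the depth is $O(\log n)$.

In order of increasing weight, we prove that each table describes a function and that $F_{u,w}=F_{u,v}\circ F_{v,w}$. For the latter, suppose that $v$ lies strictly between $u$ and $w$. Expand $F_{u,w}$, split at $v$ the factor containing it, and regroup, using $G_z=F_{z,z'}$ and the law for smaller weights. There are polynomially many statements, and each takes boundedly many inferences. The clauses of $\mathrm{Def}$ follow by splitting each path after its first step. ∎

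Given a rewriting, apply Lemma 1 to all its terms, giving constant values to the variables that do not occur in $\Pi$. The two sides of each replacement provably have equal values, by a fixed computation or by a hypothesis. This equality propagates through the context. Since $\mathrm{Def}$ implies $\langle u,a\rangle\leftrightarrow\mathrm{val}(u,a)$ by induction on $u$, we obtain a short Frege proof of $\|\Pi\|$.

A Birkhoff proof is translated line by line in the same way. The substitution rule is used to put the formulas $\mathrm{val}$ into the encodings of the premises. This gives a short Extended Frege proof.

When $H=\emptyset$, one may use $\|\Pi\|_A$ in place of $\|\Pi\|$. Values in $A$ can be projected to its subdirectly irreducible factors. Conversely, values of variables in $S_k$ can be lifted to a subalgebra of $A$ and evaluated there by Lemma 1.

## 3. DISTRIBUTIVE GRADES

The published monotone simulation of Frege systems reuses lines. We need trees of logarithmic height, so we give a full proof, following the strategy of [Atserias & al. 2002]. All constructions in this section run in polynomial time.

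### 3.1 AXIOM SYSTEM

*Lattice terms* are built from $\wedge,\vee,0,1$. The axioms of the system $G$ are
$$u\le u,\qquad 0\le u,\qquad u\le1,\qquad u\wedge(v\vee w)\le(u\wedge v)\vee(u\wedge w).$$
Its rules are transitivity, the following rules, and their duals:

- from $u\le w$ and $v\le w$, infer $u\vee v\le w$;
- from $u\le v$, infer $u\le v\vee w$ or $u\le w\vee v$.

Derivations are trees, and hypotheses may occur at the leaves. The **rank** of a derivation is its height plus the greatest depth of its terms. A derivation of rank $\rho$ has size $2^{O(\rho)}$.

Every bounded distributive lattice embeds in a power of $\{0,1\}$. Hence every fixed rule that is sound for $\{0,1\}$ has a fixed derivation. We call its instances *elementary steps*. Long meets, long joins and long sequences of transitivity steps are always arranged as balanced trees.

A term $u^c$ is a **complement** of $u$ if $1\le u\vee u^c$ and $u\wedge u^c\le0$.

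Let $K$ be a finite set of inequalities and $\iota$ an inequality. We regard $K\Rightarrow\iota$ as a formula, reading $\le$ as implication. It is **$N$-provable** if its lattice terms have depth at most $\log_2N$ and we are given a Frege proof of it of size at most $N$.

**LEMMA 2:** *Let $K\Rightarrow\iota$ be $N$-provable. For each of its variables $x$, let $x^c$ be a term of depth at most $\log_2N$. Then $\iota$ has a derivation of rank $O(\log N)$ from $K$ and the hypotheses that each $x^c$ is a complement of $x$.*

PROOF: Replace by $0$ the variables that do not occur in the conclusion. By Reckhow's balancing theorem [Krajíček 1995, §4.4], we may assume that the lines $\varphi_1,\dots,\varphi_M$ have depth $O(\log N)$, with $M=N^{O(1)}$.

Obtain $\varphi^+$ and $\varphi^-$ from $\varphi$ and $\neg\varphi$ by pushing negations to the variables and replacing $\neg x$ by $x^c$. Induction on depth derives, with height $O(\log N)$, that $\varphi^-$ is a complement of $\varphi^+$. If $\varphi$ is inferred from $\psi_1,\dots,\psi_r$, then $\bigwedge_i\psi_i^+\le\varphi^+$ follows from such facts by an elementary step.

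We thus derive $\bigwedge_{i<j}\varphi_i^+\le\bigwedge_{i\le j}\varphi_i^+$ for each $j$, and then $1\le\varphi_M^+$. If $\iota$ is $u\le v$, this reads
$$1\le\bigvee_{(a\le b)\in K}(a\wedge b^-)\vee(u^-\vee v).$$
The hypotheses $K$ give $a\wedge b^-\le0$, and $u\le v$ follows. ∎

### 3.2 OBTAINING COMPLEMENTS

We use the formalization of the Ajtai–Komlós–Szemerédi sorting network by [Jeřábek 2011], made unconditional by [Buss & al. 2020]. It supplies, in polynomial time, lattice terms $T_k^n(x_1,\dots,x_n)$ of depth $O(\log n)$ expressing that at least $k$ arguments are true. It also supplies Frege proofs of $T^n_0$, of $\neg T^n_{n+1}$, and of $T_k^n[x_i:=0]\to T_{k+1}^n[x_i:=1]$.

Replace $T_k^n$ by $\bigvee_{k\le j\le n}T_j^n$, and take $T^n_0=1$ and $T^n_{n+1}=0$. The following inequalities then have short Frege proofs, for $0\le k\le n$:
$$T^n_{k+1}\le T^n_k,\qquad T^n_k\le x_i\vee T^n_k[x_i:=0],\qquad x_i\wedge T^n_k[x_i:=0]\le T^n_{k+1}.\tag{$\Theta_n$}$$

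Given terms $b_1,\dots,b_m$, put $c_k=T_k^m(b_1,\dots,b_m)$. **Case $k$** consists of the hypotheses $1\le c_k$ and $c_{k+1}\le0$. In that case, instances of $\Theta_m$ show by elementary steps that $T_k^m(b_1,\dots,0,\dots,b_m)$, with $0$ in position $i$, is a complement of $b_i$.

**LEMMA 3:** *Suppose that the $c_k$ have depth at most $\rho$. Suppose also that, for each $k\le m$, the inequality $u\le v$ has a derivation of rank at most $\rho$ from case $k$ and other hypotheses. Then it has a derivation of rank $O(\rho+\log m)$ from the other hypotheses alone.*

PROOF: In the $k$th derivation, replace each line $a\le b$ by $a\wedge c_k\le b\vee c_{k+1}$. Inferences become elementary steps, the case hypotheses become trivial, and the other hypotheses imply their replacements. We obtain
$$v\vee(u\wedge c_k)\le v\vee(u\wedge c_{k+1}).$$
Apply transitivity, with $c_0=1$ and $c_{m+1}=0$. ∎

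**LEMMA 4:** *If $K\Rightarrow\iota$ is $N$-provable, then $\iota$ has a derivation of rank $O(\log N)$ from $K$.*

PROOF: By Lemmas 2 and 3, it suffices to derive $\Theta_n$ with rank $O(\log n)$. Put $q=\lceil n^{1/3}\rceil$ and $m=q^2$. Adding dummy variables, arrange the variables in $q$ columns of length $m$. We obtain complements for all of them from instances of $\Theta_m$ and two nested case distinctions.

Let $a_{j,k}$ be $T_k^m$ applied to column $j$. These terms derivably decrease with $k$, and the constants $a_{j,0}$ and $a_{j,m+1}$ have complements. First distinguish cases on the $m$ terms $a_{j,hq}$, for $1\le j,h\le q$, which gives their complements. Within each case, distinguish cases on the $m$ terms
$$r_{j,l}=\bigvee_{0\le h<q}\big(a_{j,hq+l}\wedge a^c_{j,(h+1)q}\big)\qquad(1\le j,l\le q).$$

Fix a column and omit $j$. For $0\le h<q$ and $0<l<q$ we have
$$a_{(h+1)q}\le a_{hq+l}\le a_{hq},\qquad a_{hq+l}\wedge a^c_{(h+1)q}\le r_l,\qquad r_l\wedge a_{hq}\le a_{hq+l}.$$
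For the last inequality, note that a disjunct of $r_l$ with index at least $h$ lies below $a_{hq+l}$, while one with smaller index is disjoint from $a_{hq}$. By elementary steps, $a_{hq+l}$ has the complement
$$a_{hq}^c\vee\big(a^c_{(h+1)q}\wedge r_l^c\big).$$

Every $a_k$ now has a complement. For a variable $x$ of the column, put
$$x^c=\bigvee_{k\le m}\big(a_k[x:=0]\wedge a^c_{k+1}\big).$$
The third part of $\Theta_m$ gives $x\wedge x^c\le0$. The second gives $a_k\le x\vee x^c\vee a_{k+1}$ for all $k$, whence $1\le x\vee x^c$.

Apply Lemma 2 to the Frege proofs of $\Theta_n$, and then Lemma 3 twice. This derives $\Theta_n$ from instances of $\Theta_m$, with rank $O(\log n)$. Now attach derivations of those instances at the leaves. Heights add, and so do depths. The resulting rank therefore satisfies
$$R(n)\le O(\log n)+R(m).$$
For large $n$ we have $m\le n^{3/4}$, and the finitely many remaining $n$ have fixed derivations. Hence $R(n)=O(\log n)$. ∎

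### 3.3 CHAINS

Take new variables $X,Y$. For an inequality $\iota=(u\le v)$, let $\iota^*$ be the equation
$$X\vee(Y\wedge u)\approx X\vee(Y\wedge(u\wedge v)).$$

**LEMMA 5:** *If $K\Rightarrow\iota$ is $N$-provable, the sides of $\iota^*$ are joined by a chain of $N^{O(1)}$ terms of depth $O(\log N)$. Each link is an instance of one of finitely many fixed identities of $\{0,1\}$, or arises from some $\kappa^*$, with $\kappa\in K$, by substitution for $X$ and $Y$ only.*

PROOF: A unary polynomial $f$ of a bounded distributive lattice satisfies $f(x)=f(0)\vee(f(1)\wedge x)$. So (M) gives a fixed chain of the stated form for each axiom and rule of $G$, with its premises in place of $K$.

Take the derivation of Lemma 4 and expand these chains recursively, starting from its conclusion. Each level multiplies the length by a constant and adds a constant to the bound on depth. There are $O(\log N)$ levels. ∎

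## 4. GENERAL GRADES

### 4.1 BITS AND GUARDS

Fix $k$ and write $S=S_k$. A *polynomial* of $S$ is a term operation in which elements of $S$ may occur as constants.

In a locally finite congruence-distributive variety, every minimal set of a prime congruence quotient of a finite algebra has two elements and carries polynomial lattice operations. It is also the range of an idempotent polynomial [Hobby & McKenzie 1988, Theorems 2.8 and 8.6]. Apply this to the least nonzero congruence of $S$. We obtain:

- distinct elements $0,1\in S$ that are related by every nonzero congruence;
- a polynomial $e:S\to\{0,1\}$ fixing $0$ and $1$;
- polynomials $x\sqcap y=e(x)\wedge e(y)$ and $x\sqcup y=e(x)\vee e(y)$.

If $a\ne b$, then $0$ and $1$ are connected by polynomial images of $\{a,b\}$, and $e$ separates one of these pairs. Hence there are polynomials $f_1,\dots,f_r:S\to\{0,1\}$ that separate the points of $S$. We call $f_1(a),\dots,f_r(a)$ the **bits** of $a$.

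Let $\bar a$ be a nonempty tuple generating $S$. Every polynomial is obtained from a term by setting additional variables $\bar y$ to $\bar a$. Choose such terms $e(x,\bar y)$ and $f_j(x,\bar y)$, and likewise terms for $\sqcap,\sqcup,0,1$.

**LEMMA 6 (Guard):** *There is a term $g(x,\bar y)$ with $g(x,\bar a)=e(x)$ in $S$ and the following property. For every $i\le k$ and every tuple $\bar b$ in $S_i$, either an isomorphism $S_i\to S$ sends $\bar b$ to $\bar a$, or $g(\cdot,\bar b)$ is constant on $S_i$.*

PROOF: Take $(i,\bar b)$ admitting no such isomorphism. There are terms $\sigma(\bar y),\tau(\bar y)$ that agree at $\bar b$ and differ at $\bar a$. Otherwise $\bar b\mapsto\bar a$ would extend to a homomorphism from a subalgebra of $S_i$ onto $S$. Since $|S_i|\le|S|$, this would be an isomorphism from $S_i$ to $S$.

Composing with a suitable $f_j(\cdot,\bar y)$, and exchanging the terms if necessary, we may assume that $\sigma(\bar a)=0$ and $\tau(\bar a)=1$. For some $l$ we have $e(d_l(0,0,1))\ne e(d_l(0,1,1))$, since otherwise Jónsson's identities give $e(0)=e(1)$. Put
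$$h(x,\bar y)=e\big(d_l(\sigma(\bar y),x,\tau(\bar y)),\bar y\big).$$
At $\bar a$, this term permutes $\{0,1\}$. At $\bar b$ it is constant in $x$, because $d_l(z,x,z)\approx z$.

Define $g$ by applying first $e$, and then each of these finitely many terms $h$ twice. A composition with a constant factor is constant. ∎

**Example:** For the two-element lattice and $\bar a=(0,1)$, a guard is $y_1\vee(x\wedge y_2)$. It equals $x$ at $(0,1)$ and is constant at the other three pairs.

Checking the generators $S_1,\dots,S_k$ of $V_k$ gives:

**(G)** If $e(p(\bar z,\bar a))=e(q(\bar z,\bar a))$ for all $\bar z$ in $S$, then $g(p(\bar z,\bar y),\bar y)\approx g(q(\bar z,\bar y),\bar y)$ is an identity of $V_k$.

For a lattice term $w$ in variables other than $\bar y$, obtain $\hat w$ by replacing $\wedge,\vee,0,1$ with the terms for $\sqcap,\sqcup,0,1$. This translation commutes with substitution. If $w$ has logarithmic depth, then $\hat w$ has polynomial size. By (G), the map $w\mapsto g(\hat w,\bar y)$ sends identities of $\{0,1\}$ to identities of $V_k$.

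The **guarded bits** are the terms
$$\beta_j^{\bar a}(x,\bar y)=g(f_j(x,\bar y),\bar y).$$

**LEMMA 7:** *Let the variables $\bar y$ not occur in $\Pi$. A Frege proof of $\|\Pi\|_S$ yields, for each $j$, a short flat chain over $V_k$ from $\beta_j^{\bar a}(s,\bar y)$ to $\beta_j^{\bar a}(t,\bar y)$.*

PROOF: Take a lattice variable $\xi_{u,i}$ for the $i$th bit of each subterm $u$. A clause can be written as an inequality between a meet and a join of variables. Let $K$ consist of:

1. for each subterm $u$, the clauses excluding the bit patterns that code no element;
2. for each subterm $u=o(u_1,\dots,u_n)$, the clauses excluding the patterns that code no entry of the table of $o$;
3. for each $u\approx v$ in $H$ and each $i$, the inequalities $\xi_{u,i}\le\xi_{v,i}$ and $\xi_{v,i}\le\xi_{u,i}$.

In the given proof, replace $\langle u,a\rangle$ by the statement that the bits of $u$ are those of $a$. This yields a short Frege proof that $K$ implies $\xi_{s,j}\leftrightarrow\xi_{t,j}$. Apply Lemma 5 to both inequalities and set $X=0$, $Y=1$. With three more links, we get a chain from $\xi_{s,j}$ to $\xi_{t,j}$ whose terms have logarithmic depth.

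Replace each term $w$ by $g(\hat w,\bar y)$, and then each $\xi_{u,i}$ by $f_i(u,\bar y)$. The new chain has the required ends and polynomial size. It remains to examine its links.

A link given by a fixed lattice identity becomes an instance of a fixed identity of $V_k$.

For a clause $\kappa$ of kind 2, translate $\kappa^*$ in the same way, but with variables $z_1,\dots,z_n$ in place of $u_1,\dots,u_n$, and with $o(\bar z)$ in place of $u$. At $\bar y=\bar a$ the bits satisfy $\kappa$, whatever the values of $\bar z$. By (G), the result is an identity of $V_k$. Only finitely many identities arise, and the link is an instance of one of them. Kind 1 is treated in the same way.

A link of kind 3 has the form $(p(u,v,\bar w),q(u,v,\bar w))$. Here $p,q$ come from a fixed finite set, and $p(z,z,\bar z')\approx q(z,z,\bar z')$ holds in $V_k$ by (G). Replace the link by
$$p(u,v,\bar w),\quad p(v,v,\bar w),\quad q(v,v,\bar w),\quad q(u,v,\bar w).$$
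The first and last links are $H$-links. ∎

### 4.2 PROOF OF THEOREM 1

Given a Frege proof of $\|\Pi\|$, we construct a short flat chain over $V_k$ from $s$ to $t$, by induction on $k$. For $k=0$, the single link $(s,t)$ is an instance of $y_1\approx y_2$.

Let $s=w_0,\dots,w_M=t$ be the chain over $V_{k-1}$. It suffices to join $d_i(s,s,t)$ to $d_i(s,t,t)$ over $V_k$ for each $i$, since Jónsson's identities then connect $s$ to $t$. We do so by joining the consecutive terms of
$$d_i(s,w_0,t),\ \dots,\ d_i(s,w_M,t).$$

An $H$-link of the old chain gives an $H$-link here. Any other link is $(p(\bar u),q(\bar u))$, for one of finitely many identities $p(\bar y)\approx q(\bar y)$ of $V_{k-1}$. We may take $\bar y$ nonempty. Let $Z$ be the set of tuples at which this identity fails in $S_k$. By (S2), each $\bar a\in Z$ generates $S_k$, so its guarded bits are defined.

We claim that $V_k$ satisfies
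$$\bigwedge_{\bar a\in Z}\ \bigwedge_{j\le r}\ \beta_j^{\bar a}(x,\bar y)\approx\beta_j^{\bar a}(x',\bar y)\ \Longrightarrow\ d_i(x,p(\bar y),x')\approx d_i(x,q(\bar y),x').\tag{1}$$
By (S1), it is enough to check $S_1,\dots,S_k$. The conclusion is immediate wherever $p$ and $q$ agree. Otherwise we are in $S_k$, and $\bar y$ has a value $\bar a\in Z$. The premises for this $\bar a$ say that $x$ and $x'$ have the same bits. Thus $x=x'$, and both sides of the conclusion equal $x$.

By (M), there is a fixed chain for (1). Substitute $s,t,\bar u$ for $x,x',\bar y$. Each use of a premise occurs under a fixed term $C$. Fill it with the chain of Lemma 7, after substituting $\bar u$ for $\bar y$ and applying $C$.

Only finitely many instances of (1), guards and terms $C$ are involved, so the result is flat over $V_k$. Its size is polynomial in the sizes of the old chain and of the Frege proof. The number $\nu$ of stages is fixed. Together with section 2.4, this proves the theorem. ∎

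The construction of flat chains does not use $E$, so it also yields Baker's theorem.

### 4.3 PROOF OF THEOREM 2

Here $H=\emptyset$. We allow a chain to be preceded by a list of *auxiliary identities*, each with its own chain. A link may now also be an instance of an earlier auxiliary identity. Such a list gives a short Birkhoff proof. We show that the preceding construction works with these lists when the input is an Extended Frege proof.

**The lattice chain.** In Lemma 7 we now have a Frege proof with substitution of the formula $\Phi$ saying that $K$ implies $\xi_{s,j}\leftrightarrow\xi_{t,j}$. Let $x_1,\dots,x_n$ be the variables of this proof.

By Lemma 1, each formula $\varphi$ has an equivalent of logarithmic depth, with a short proof of equivalence. In this equivalent and in its negation, push negations to the variables and replace $\neg x_i$ by a new variable $x_i'$. Call the resulting lattice terms $\varphi^+$ and $\varphi^-$. Let $\iota_\varphi$ be
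$$\bigwedge_i(x_i\vee x_i')\ \le\ \varphi^+\vee\bigvee_i(x_i\wedge x_i').$$
It says that $\varphi^+$ holds whenever each $x_i'$ is the negation of $x_i$.

If a line $\varphi$ is obtained by a Frege axiom or rule, then $\iota_\varphi$ follows from the inequalities of its premises. If $\varphi=\psi(\chi_1,\dots,\chi_n)$ is obtained by substitution, then $\iota_\varphi$ follows from the instance $x_i:=\chi_i^+$, $x_i':=\chi_i^-$ of $\iota_\psi$. In both cases the implication has a short ordinary Frege proof. By Lemma 5, the equations $\iota_\varphi^*$ form a list of auxiliary identities.

Consider the $n+1$ instances of $\iota_\Phi$ given by $x_i':=T_h^n[x_i:=0]$, for $0\le h\le n$. Frege proves that $T_h^n\wedge\neg T_{h+1}^n$ holds for some $h$. By $\Theta_n$, the terms substituted for that $h$ are the negations of the $x_i$. So these instances and $K$ imply $\xi_{s,j}\leftrightarrow\xi_{t,j}$, by a short ordinary Frege proof. Lemma 5 now gives the lattice chain needed in Lemma 7, with additional links that are instances of $\iota_\Phi^*$.

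**Guards and contexts.** Apply $w\mapsto g(\hat w,\bar y)$ to every auxiliary identity and to its chain. Instances remain instances, so Lemma 7 holds with auxiliary identities.

To apply a fixed term $C(\cdot,\bar w)$ to a chain, first replace each auxiliary identity $p\approx q$ by $C(p,\bar z)\approx C(q,\bar z)$, with $\bar z$ new. Treat its chain likewise.

**The induction.** Rename the auxiliary identities over $V_{k-1}$, together with their chains, so that they share no variable with $s,t$. Replace each of them, say $p\approx q$, by the identities
$$d_i(s,p,t)\approx d_i(s,q,t)\qquad(0\le i\le\mu).$$
Apply $d_i(s,\cdot,t)$ to all chains. A link that was an instance of $p\approx q$ becomes an instance of its replacement, because the substitution can leave $s,t$ unchanged. Links given by fixed identities of $V_{k-1}$ are filled using (1), as before.

Each of the $\nu$ stages is again polynomial. Section 2.4 gives the converse translation. ∎

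### 4.4 SOME CONSEQUENCES

A proof system is *polynomially bounded* if every valid statement has a proof of size polynomial in its own size.

**COROLLARY 1:** *Let $A,E$ be as in Theorem 1, with $|A|>1$. Rewriting is polynomially bounded on the identities of $A$ if and only if Frege is polynomially bounded. The same holds for Birkhoff proofs and Extended Frege.*

PROOF: The "if" directions follow from the theorems. Conversely, let $\varphi$ be a tautology and write $\iota_\varphi$ as $u\le v$. Take the guard for $S_\nu$ and a tuple $\bar a$ listing its elements. By (G),
$$g(\hat u,\bar y)\approx g(\widehat{u\wedge v},\bar y)$$
is an identity of $A$, of size polynomial in $|\varphi|$.

A symbolic proof of it gives a propositional proof of its encoding over $S_\nu$. Substitute the formulas of Lemma 1, with $\bar y=\bar a$, each $x_i$ in $\{0,1\}$, and $x_i'$ its negation. Induction on $u$ and $v$ identifies the two values with the truth values of $u$ and $u\wedge v$. This proves $\varphi$ at polynomial additional cost. ∎

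Suppose now that the operations of $A$ include lattice operations. Call a rule $\varphi_1,\dots,\varphi_n/\psi$, with $n\ge1$, **grade-preserving** if $A$ satisfies $\gamma\le\psi$, where $\gamma=\bigwedge_i\varphi_i$. As in graded modus ponens, the meet of the grades of the premises is a lower bound for the conclusion.

**COROLLARY 2:** *Some finite set of grade-preserving rules derives all of them. For every such set, Hilbert derivations of $\psi$ from $\varphi_1,\dots,\varphi_n$ are polynomially equivalent to Frege proofs of $\|\gamma\approx\gamma\wedge\psi\|$.*

PROOF: Take the rules $x,y/x\wedge y$ and $x\wedge y/y$. Add $p/q$ and $q/p$ for each fixed identity $p\approx q$ used by the flat chains of Theorem 1. Derive $\gamma$, follow a flat chain to $\gamma\wedge\psi$, and infer $\psi$. Any other complete set has fixed derivations of these rules. Conversely, Lemma 1 lets Frege prove $\gamma\le\chi$ for the successive lines $\chi$ of a derivation. ∎

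## 5. THE NEED FOR CONGRUENCE DISTRIBUTIVITY

[Willard 2000] generalizes Baker's theorem as follows. A variety of finite signature is finitely based if it is congruence meet-semidistributive and there is a finite bound on the sizes of its subdirectly irreducible members. The first condition holds whenever there is a semilattice operation. Theorem 1 fails in this setting.

**THEOREM 3:** *There is a four-element algebra $B$ whose variety satisfies Willard's hypotheses, and which has identities of size $O(n^3)$ with the following properties. Their encodings over $B$ have Frege proofs of polynomial size. For every finite basis there is $\varepsilon>0$ such that their rewritings have size at least $2^{n^\varepsilon}$ for large $n$.*

PROOF: Let $B=\{0,1\}^2$, with the constant $0=(0,0)$, coordinatewise join $+$, and the operation
$$[x,y,z]=\begin{cases}(1,y_2)&\text{if }x_1=1,\\(0,z_2)&\text{if }x_1=0.\end{cases}$$
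Define the terms
$$\lambda x=[x,0,0],\qquad \delta x=[0,0,x],\qquad \pi_xy=\delta[x,y,0],\qquad \pi'_xy=\delta[x,0,y].$$
Their values are $(x_1,0)$, $(0,x_2)$, $(0,x_1y_2)$ and $(0,(1-x_1)y_2)$.

*The bound on subdirectly irreducible algebras.* The identities of $B$ show that $(\lambda,\delta)$ decomposes every member of its variety as $L\times D$, where $L,D$ are semilattices with zero and
$$[(l,d),(l',d'),(l'',d'')]=(l,\ \pi_ld'+\pi'_ld'').$$
They also show that the maps $\pi_l,\pi'_l$ are pairwise commuting idempotent endomorphisms of $D$, with
$$\pi_ld+\pi_l'd=d,\qquad\pi_l\pi_l'd=0,\qquad\pi'_{l+m}=\pi'_l\pi'_m.$$

Suppose that the algebra is subdirectly irreducible. If $|D|=1$, then $L$ is a subdirectly irreducible semilattice, so $|L|=2$.

Suppose that $|D|>1$. The kernels of $\pi_l$ and $\pi'_l$, paired with equality on $L$, are congruences with trivial intersection. So one of these two maps is injective, hence the identity, and the other is zero. Every semilattice congruence of $D$ therefore gives a congruence of the algebra, which forces $|D|=2$.

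The relation $\pi'_l=\pi'_m$ on $L$ has at most two classes. Paired with equality on $D$, it is a congruence. It meets the kernel of the projection onto $L$ trivially, so it is trivial. Hence $|L|\le2$, and the algebra has at most four elements.

*The identities.* Let $\tau_n$ be the pigeonhole tautology for $n+1$ pigeons and $n$ holes, in disjunctive normal form. Represent each conjunction by applying to a new variable $y$ the maps $\pi_x$ for its positive literals and $\pi'_x$ for its negative literals. Let $s_n$ be the sum of these terms. Then $s_n\approx\delta y$ holds in $B$. Its encoding has a Frege proof of polynomial size, since $\tau_n$ has one [Buss 1987].

*The lower bound.* In this paragraph, depth is measured with unbounded fan-in. The first coordinate $w_1$ of a term $w$ is a disjunction of first coordinates of variables.

The second coordinate $w_2$ is a disjunction over the occurrences of variables $z$ that lie in no first argument of a bracket. The disjunct for such an occurrence is a conjunction. It contains $z_2$ and, for each enclosing bracket $[u,\cdot,\cdot]$, the formula $u_1$ or $\neg u_1$, according as the occurrence lies in the second or third argument.

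These formulas have bounded depth and size $O(|w|^2)$. The equivalences describing the operations have bounded-depth proofs of polynomial size. The only nontrivial one is
$$[u,v,w]_2\leftrightarrow(u_1\wedge v_2)\vee(\neg u_1\wedge w_2),$$
and it is proved by distributing one conjunct over each disjunction.

As in section 2.4, a rewriting of size $M$ now gives a Frege proof of $(s_n)_2\leftrightarrow y_2$, of size $M^{O(1)}$. Its depth depends only on the basis. Setting $y_2=1$ proves $\tau_n$. At any fixed depth, such proofs require size $2^{n^{\Omega(1)}}$ [Pitassi & al. 1993], [Krajíček & al. 1995]. ∎

## 6. RELATED WORK

The system $G$ is the calculus of grades of [Chatalic & Froidevaux 1992], with bounds, reflexivity and transitivity made explicit. They study soundness and completeness for distributive grades, and do not consider proof length.

Finite bases for finite lattices are due to [McKenzie 1970], and the general theorem to [Baker 1977]. A shorter proof appears in [Baker & Wang 2002]. Passing a chain through the terms $d_i(s,\cdot,t)$ goes back to [Jónsson 1967]. We know of no earlier comparison of the resulting calculi with Frege systems that covers all finite lattices. The two-element polynomial lattices of section 4.1 come from tame congruence theory. They have been used to prove hardness of equivalence problems with constants, for instance in [Idziak & al. 2025]. Our guards allow them to carry proofs in the original signature, soundly for the whole variety.

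[Reckhow 1976] shows that Frege systems do not depend on the choice of rules or of a functionally complete set of Boolean connectives. Theorem 1 may be read as a counterpart for many values and for connectives that need not be complete. Translations into the equational logic of Boolean algebras, and connections between Extended Frege and circuit rewriting, are studied in [Krajíček 2026]. [Jeřábek 2009] relates proof systems for tabular modal and superintuitionistic logics to classical ones. In all these settings an implication connective is available.

Section 3 owes its framework to [Atserias & al. 2002], whose simulation becomes polynomial through [Jeřábek 2011] and [Buss & al. 2020]. They use threshold functions as complements, following [Berkowitz 1982], and prove the properties of large thresholds with the help of smaller ones. The sampling of columns in Lemma 4 is inspired by the columnsort algorithm of [Leighton 1985].

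## CONCLUSION AND PERSPECTIVES

For a fixed finite algebra of finite signature in a congruence-distributive variety, reasoning with laws matches reasoning about values up to a polynomial. Rewriting has the strength of Frege systems, and Birkhoff's calculus that of Extended Frege. A finite basis alone does not guarantee the first of these results.

Several questions remain open. The degree of our polynomial grows with the number of subdirectly irreducible algebras, and we do not know whether this is necessary. Theorem 3 concerns rewriting only, so Theorem 2 might still hold under Willard's hypotheses. Finally, finite groups and finite associative rings also have finite bases, but their abelian congruences need not provide the bits used here.
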